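\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\dd}{\mathrm{d}}\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bbeta}{\bm\beta}\newcommand{\btheta}{\bm\theta}
\newcommand{\bxi}{\bm\xi}\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bet}{\bm\eta}\newcommand{\bzeta}{\bm\zeta}
\newcommand{\bpsi}{\bm\psi}\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
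\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}

\title{Exact Rates and a Characterization of Asymptotic Normality for S-estimators in Linear Models with Structured Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which S-estimators in a balanced linear model with a structured covariance matrix are asymptotically normal. Lopuha\"a, Gares and Ruiz-Gazen proved asymptotic normality for continuously differentiable loss functions $\rho$. We allow every bounded monotone $\rho$ for which they define the estimator, with one mild restriction at the origin when the response is univariate. At a non-degenerate distribution with a positive continuous density, the answer depends only on the $L^2$ modulus of continuity $\omega$ of $\rho$. The estimation error has exact order $\delta_n$, where $\omega(\delta_n)=\sqrt n\,\delta_n^2$. The estimator is asymptotically normal at rate $\sqrt n$ if and only if $\rho$ is absolutely continuous with a square integrable derivative. It is asymptotically normal under some normalization if and only if $\omega(2\delta)/\omega(\delta)\to2$ as $\delta\downarrow0$. We also obtain non-normal limits at every power rate between $n^{1/3}$ and $n^{1/2}$. For elliptically contoured models, all conditions, including consistency, are verified.
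\end{abstract}

\section{Introduction}
Repeated measurements on independent subjects are commonly described by a linear model
\[
\by_i=\bX_i\bbeta+\be_i,
\]
in which the covariance matrix of $\be_i\in\R^k$ is a known function $\bV(\btheta)$ of unknown parameters. Linear mixed effects models are the leading example. To protect the fit against outliers one may use an S-estimator. It minimizes $\det\bV(\btheta)$ under a bound on the average of $\rho(d_i)$, where the $d_i$ are Mahalanobis distances and $\rho$ is bounded and monotone. These estimators originate with Rousseeuw and Yohai~\cite{RY}, and multivariate versions were developed in~\cite{D87,L89,VW05,CVF}.

Lopuha\"a, Gares and Ruiz-Gazen~\cite{LGR} treat all these models at once. Their main limit theorem~\cite[Theorem~6]{LGR} gives asymptotic normality at rate $\sqrt n$ when $\rho$ is continuously differentiable and $\rho'(s)/s$ is continuous and of bounded variation. Later work on the same models~\cite{L22,L24,L25} also proceeds through estimating equations, and hence needs a differentiable loss. At the other extreme lies the zero-one loss. It gives least median of squares and the minimum volume ellipsoid, which converge at rate $n^{1/3}$ to non-normal limits, as shown by Kim and Pollard~\cite{KP} and Davies~\cite{D90,D92}. These results leave open what happens between the two extremes, and where asymptotic normality ends.

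We answer both questions in terms of the modulus
\begin{equation}\label{eq:omega}
\omega(\delta)=\left(\int_0^\infty\{\rho(r+\delta)-\rho(r)\}^2r^{k-1}\,\dd r\right)^{1/2}.
\end{equation}
The observations may have any distribution with a positive continuous conditional density at which the population problem is non-degenerate. No symmetry is needed and the model may be misspecified. We show the following.
\begin{enumerate}
\item The error has exact order $\delta_n$, from above and from below, where $\omega(\delta_n)=\sqrt n\,\delta_n^2$ (Theorem~\ref{th:rate}).
\item Asymptotic normality at rate $\sqrt n$ holds \emph{if and only if} $\rho$ is absolutely continuous and $\int_0^\infty\rho'(r)^2r^{k-1}\dd r<\infty$ (Theorem~\ref{th:rootn}).
\item Asymptotic normality under some centering and scaling holds \emph{if and only if} $\omega(2\delta)/\omega(\delta)\to2$ (Theorem~\ref{th:normal}).
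\end{enumerate}
For $k\geq2$ this covers every loss function admitted by the definition in~\cite{LGR}. For $k=1$ we exclude very sharp cusps at the origin.

Upper bounds on rates in terms of a modulus are standard, see~\cite{KP} and~\cite[Section~3.2]{VW}, and our upper bound follows that method. Limits driven by fractional Brownian motion go back to Prakasa Rao's work on cusps~\cite{PR}. For convex criteria on the real line, Ferger~\cite{F} describes domains of attraction through the local shape of the population criterion. Here that shape is always quadratic, and it is the roughness of a non-convex loss that decides. To our knowledge the lower bound and the two characterizations are new, also for multiple regression and for multivariate location and scatter. The difficulty is that for a general $\rho$ the localized criterion need not converge, and its limit points need not be self-similar. We describe all limit points and then prove two properties of their minimizers: they have no atoms, and they are normal only when the limit process is linear.

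Sections~\ref{sec:model} and~\ref{sec:def} contain the model and the definitions. The rate of convergence is found in Section~\ref{sec:rate} and the limit distributions in Section~\ref{sec:normal}. Section~\ref{sec:examples} works out some loss functions. Proofs are collected in the Appendix.

\section{Balanced models with structured covariances}\label{sec:model}
Let $\bs_i=(\by_i,\bX_i)$, $i=1,\ldots,n$, be independent copies of $\bs=(\by,\bX)\in\R^k\times\R^{k\times q}$, with distribution $P$ and empirical measure $\Pn$. We fit a center $\bX\bbeta$, $\bbeta\in\R^q$, and a positive definite $k\times k$ matrix $\bV(\btheta)$, $\btheta\in\Theta\subset\R^l$. The dimensions $k,q,l\geq1$ are fixed. Write $\bxi=(\bbeta,\btheta)$ and $\mathcal V=\{\bV(\btheta):\btheta\in\Theta\}$.

\begin{example}\label{ex:linear}
A linear structure has $\bV(\btheta)=\sum_j\theta_j\mathbf L_j$, with linearly independent symmetric matrices $\mathbf L_j$. This includes identifiable linear mixed effects models. It also includes multiple regression, multivariate regression, and multivariate location and scatter.
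\end{example}

\begin{example}\label{ex:ar}
First order autoregressive errors give the non-linear structure with entries $\theta_1\theta_2^{|i-j|}$, where $\theta_1>0$, $|\theta_2|<1$ and $k\geq2$.
\end{example}

\section{Definitions}\label{sec:def}
\subsection{S-estimator}
As in~\cite{LGR}, the loss function is only required to have the following properties.
\begin{itemize}
\item[(R1)] $\rho$ is even and continuous at zero, with $\rho(0)=0$.
\item[(R2)] $\rho$ is non-decreasing on $[0,\infty)$ and equals a constant $a_0\in(0,\infty)$ on $(c_0,\infty)$, for some $c_0>0$.
\end{itemize}
Let $d(\bs,\bxi)^2=(\by-\bX\bbeta)^\top\bV(\btheta)^{-1}(\by-\bX\bbeta)$ and fix $0<b_0<a_0$. An S-estimator $\bxi_n=(\bbeta_n,\btheta_n)$ is a measurable solution of
\begin{equation}\label{eq:S}
\min_{\bxi}\ \det\bV(\btheta)
\quad\text{subject to}\quad
\int\rho(d(\bs,\bxi))\,\dd\Pn(\bs)\leq b_0.
\end{equation}

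\subsection{S-functional}
Let $\bxi_0=(\bbeta_0,\btheta_0)$ solve~\eqref{eq:S} with $P$ in place of $\Pn$, and put $\bSigma=\bV(\btheta_0)$. The next condition holds at every interior point in Examples~\ref{ex:linear} and~\ref{ex:ar}.
\begin{itemize}
\item[(V)] $\bV$ is a homeomorphism of $\Theta$ onto $\mathcal V$, and $\mathcal V$ is closed under multiplication by positive scalars. The point $\btheta_0$ is interior to $\Theta$, and $\bV$ is continuously differentiable near $\btheta_0$ with a derivative of rank $l$.
\end{itemize}
Under (V), the set $\mathcal V$ is near $\bSigma$ a $C^1$ manifold whose tangent space contains $\bSigma$. Hence $\{\bV\in\mathcal V:\det\bV=\det\bSigma\}$ has a $C^1$ chart $\mathbf\Gamma(\bgamma)$, $\bgamma\in\R^{l-1}$, with $\mathbf\Gamma(0)=\bSigma$. We separate scale from shape by the local coordinates
\[
\bV(\btheta)=e^{2\tau}\mathbf\Gamma(\bgamma),\qquad
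\bet=(\bbeta-\bbeta_0,\bgamma)\in\R^p,\qquad
\bzeta=(\bet,\tau),
\]
where $p=q+l-1$. The map $\bzeta\mapsto\bxi$ is a local $C^1$ diffeomorphism, and $\bJ$ denotes its Jacobian matrix at $0$. The coordinates of $\bxi_n$ are $\bzeta_n=(\bet_n,\tau_n)$. The matrices $\bG_j=\bSigma^{-1/2}\{\partial\mathbf\Gamma(0)/\partial\gamma_j\}\bSigma^{-1/2}$ are linearly independent and have trace zero.

Write $\bz=\bSigma^{-1/2}(\by-\bX\bbeta_0)=r\bu$, with $r=\|\bz\|$ and $\|\bu\|=1$. For $r>0$, the gradient of $d$ with respect to $\bzeta$ at $0$ is $(\ba,-r)$, where
\begin{equation}\label{eq:a}
\ba=\ba(r,\bu,\bX)=-\left(\bX^\top\bSigma^{-1/2}\bu,\ \tfrac r2\bu^\top\bG_1\bu,\ \ldots,\ \tfrac r2\bu^\top\bG_{l-1}\bu\right)\in\R^p.
\end{equation}
Put $m_{\bzeta}(\bs)=\rho(d(\bs,\bxi))$ and $M(\bzeta)=\int m_{\bzeta}\,\dd P$. We impose two conditions on $P$.
\begin{itemize}
\item[(P1)] $\E\|\bX\|^2<\infty$.
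\item[(P2)] There are $\lambda>0$, $\bg\in\R^p$ and a positive definite matrix $\bH$ such that $M(0)=b_0$ and, as $\bzeta\to0$,
\[
M(0,\tau)=b_0-\lambda\tau+o(\tau),\qquad
M(\bet,\tau)-M(0,\tau)=\tfrac12\bet^\top\bH\bet+\tau\bg^\top\bet+o(\|\bzeta\|^2).
\]
\end{itemize}
\emph{In Theorems~\ref{th:rate}--\ref{th:fbm} we assume (R1), (R2), (V), (P1) and (P2), and, as in~\cite[Theorem~6]{LGR}, that $\bxi_n\to\bxi_0$ in probability.}

\begin{remark}\label{rem:P2}
Condition (P2) replaces the assumption in~\cite{LGR} that the expected score has a non-singular derivative. If (V) holds and $\btheta_0\neq0$, then the hypotheses of~\cite[Theorem~6]{LGR} imply (P2), as we check in the Appendix.
\end{remark}

Condition (P2) does not ask for smoothness of $\rho$. Suppose that $\bV$ is $C^2$ and that $\bz$ has a conditional density with uniformly bounded continuous derivatives up to order two. A substitution then moves $\bzeta$ from $\rho$ into the density, so $M$ is $C^2$ for every $\rho$, and (P2) only requires non-degeneracy.

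\section{Rate of convergence}\label{sec:rate}
With $\omega$ from~\eqref{eq:omega}, let $\delta_n$ be the smallest positive solution of
\begin{equation}\label{eq:delta}
\omega(\delta_n)=\sqrt n\,\delta_n^2.
\end{equation}
By Lemma~\ref{lem:omega} it exists and satisfies $C^{-1}n^{-1/2}\leq\delta_n\leq Cn^{-1/3}$. We need a condition at the origin.
\begin{itemize}
\item[(R0)] $\delta^k\rho(\delta)^2=o(\omega(\delta)^2)$ as $\delta\downarrow0$.
\end{itemize}
Since $\omega(\delta)\geq\delta/C$ for small $\delta$, \emph{condition (R0) always holds when $k\geq2$}. For $k=1$ it holds as soon as $\rho(\delta)=o(\sqrt\delta)$.

A condition on $\rho$ can only be necessary if the observations reach every part of $[0,c_0]$. This is the purpose of the next assumption, which allows $\bX$ to be discrete or constant.
\begin{itemize}
\item[(P3)] For some $c_1>c_0$, the conditional law of $\bz$ given $\bX$ has on $\{\|\bz\|\leq c_1\}$ a density $f(\bz|\bX)$ that is continuous and strictly positive in $\bz$. Its maximum $\bar f(\bX)$ satisfies $\E[(1+\|\bX\|^2)\bar f(\bX)]<\infty$.
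\end{itemize}
Call $\bc\in\R^{q+l}$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $\bc=(\bc_\beta,0)$ with $0\neq\bc_\beta\in\R^q$;
\item $\rho$ is Lipschitz near zero, and $\bc$ is not a multiple of the gradient of $\bxi\mapsto\log\det\bV(\btheta)$ at $\bxi_0$.
\end{itemize}
Thus linear combinations of the regression coefficients are always covered. If $\rho$ is Lipschitz near zero, only the overall scale is left out, and that parameter does behave differently.

\begin{theorem}\label{th:rate}
Suppose that (R0) and (P3) hold.
\begin{enumerate}
\item[(i)] $\bxi_n-\bxi_0=O_P(\delta_n)$, and $\sqrt n\,\tau_n\to N(0,\mathrm{Var}\,\rho(r)/\lambda^2)$ in distribution.
\item[(ii)] For admissible $\bc$, every subsequential limit law of $\bc^\top(\bxi_n-\bxi_0)/\delta_n$ is symmetric and has no atoms. In particular,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr\left(\delta_n/K\leq|\bc^\top(\bxi_n-\bxi_0)|\leq K\delta_n\right)=1.
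\]
\end{enumerate}
\end{theorem}

The theorem contains the rate $n^{1/2}$ of~\cite{LGR} and the rate $n^{1/3}$ of~\cite{KP,D90,D92} as its two extremes. No regular variation of $\omega$ is assumed, and no logarithmic factor is lost.

\begin{remark}
Part (ii) shows that $\bc^\top\bxi_n$ is asymptotically median unbiased. Hence the method of~\cite{KBW} applies to every $\rho$ in the theorem. If the sample is split into a fixed number $B$ of equal blocks, the range of the block estimates covers $\bc^\top\bxi_0$ with limiting probability $1-2^{1-B}$.
\end{remark}

\section{Asymptotic normality}\label{sec:normal}
\subsection{General case}
Define
\[
I(\rho)=\int_0^\infty\rho'(r)^2r^{k-1}\,\dd r
\]
if $\rho$ is absolutely continuous, and $I(\rho)=\infty$ otherwise. Let $\bpsi=(\bpsi_\eta,\psi_\tau)$, where
\begin{equation}\label{eq:psi}
\psi_\tau(\bs)=\frac{\rho(r)-b_0}{\lambda},\qquad
\bpsi_\eta(\bs)=-\bH^{-1}\left\{\rho'(r)\,\ba+\psi_\tau(\bs)\,\bg\right\}.
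\end{equation}

\begin{theorem}\label{th:rootn}
\begin{enumerate}
\item[(i)] Suppose that (R0) and (P3) hold. Then $\sqrt n(\bxi_n-\bxi_0)$ is asymptotically normal if and only if $I(\rho)<\infty$. In that case $\E\bpsi=0$, $\E\|\bpsi\|^2<\infty$, and
\begin{equation}\label{eq:linear}
\sqrt n(\bxi_n-\bxi_0)=\frac1{\sqrt n}\sum_{i=1}^n\bJ\bpsi(\bs_i)+o_P(1).
\end{equation}
If $I(\rho)=\infty$, then $\sqrt n\,|\bc^\top(\bxi_n-\bxi_0)|\to\infty$ in probability for every admissible $\bc$.
\item[(ii)] Without (P3), expansion~\eqref{eq:linear} holds whenever $\rho$ is Lipschitz and is differentiable at $r=\|\bz\|$ with probability one.
\end{enumerate}
\end{theorem}

Part (ii) is a variant of the usual theorem for Lipschitz criteria~\cite[Theorem~5.23]{vdV}. We include it because, by Remark~\ref{rem:P2}, it contains~\cite[Theorem~6]{LGR} under (V) with $\btheta_0\ne0$, also at distributions without a density.

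When $I(\rho)=\infty$, the estimator may still be asymptotically normal at a slower rate. Let $\bpsi_n$ be obtained from~\eqref{eq:psi} by replacing $\rho'$ with the difference quotient
\[
\dot\rho_n(r)=\{\rho(r+\delta_n)-\rho(r)\}/\delta_n.
\]
Put $\bC_n=n^{-1}\bJ\,\E[\bpsi_n\bpsi_n^\top]\bJ^\top$, and let $\bC_{n,\beta}$ be its leading $q\times q$ block.

\begin{theorem}\label{th:normal}
Suppose that (R0) and (P3) hold. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\omega(2\delta)/\omega(\delta)\to2$ as $\delta\downarrow0$.
\item[(b)] $\bC_{n,\beta}^{-1/2}(\bbeta_n-\bbeta_0)\to N(0,\bI_q)$ in distribution, and $\bc^\top(\bxi_n-\bxi_0)/(\bc^\top\bC_n\bc)^{1/2}\to N(0,1)$ in distribution for every admissible $\bc$.
\item[(c)] There are an admissible $\bc$ and constants $A_n>0$ and $B_n$ such that $A_n\bc^\top\bxi_n-B_n\to N(0,1)$ in distribution.
\end{enumerate}
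\end{theorem}

Condition (a) involves neither $P$ nor the covariance structure. Normality of a single regression coefficient, under any normalization, therefore forces joint normality of all of them, at every distribution that meets the assumptions. Theorems~\ref{th:rootn} and~\ref{th:normal} are related in the same way as finite variance and the domain of attraction of the normal law are for the sample mean.

\subsection{Non-normal limits}
To locate the roughness of $\rho$, define probability measures on $[0,c_0]$ by
\[
\pi_\delta(\dd r)=\omega(\delta)^{-2}\{\rho(r+\delta)-\rho(r)\}^2r^{k-1}\,\dd r.
\]
We write $\dd\bu$ for surface measure on the unit sphere of $\R^k$, which is counting measure if $k=1$.

\begin{theorem}\label{th:fbm}
Suppose that (R0) and (P3) hold and that $I(\rho)=\infty$. Suppose that, as $\delta\downarrow0$, $\pi_\delta\to\pi$ weakly and $\omega(t\delta)/\omega(\delta)\to t^\kappa$ for all $t>0$, where $1/2\leq\kappa\leq1$. Then
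\[
(\bxi_n-\bxi_0)/\delta_n\to\bJ\begin{pmatrix}\bT\\0\end{pmatrix}\ \text{in distribution},\qquad
\bT=\mathop{\rm argmin}_{\bh\in\R^p}\left\{W(\bh)+\tfrac12\bh^\top\bH\bh\right\},
\]
where $W$ is a continuous centered Gaussian process with stationary increments, $W(0)=0$, and
\[
\E W(\bh)^2=\int\E\left[\int|\bh^\top\ba(r,\bu,\bX)|^{2\kappa}f(r\bu|\bX)\,\dd\bu\right]\pi(\dd r).
\]
\end{theorem}

The process $W$ is a fractional Brownian field with Hurst index $\kappa$. By Theorem~\ref{th:normal}, no admissible linear combination of the limit is normal when $\kappa<1$. The limits in~\cite{KP,D90,D92} correspond to $\kappa=1/2$.

\subsection{Elliptically contoured densities}
In an elliptical model, consistency and (P2) can be proved for all $\rho$. Let $s_k=\int\dd\bu$.

\begin{corollary}\label{cor:ell}
Let $\rho$ satisfy (R1)--(R2) and be left-continuous on $(0,\infty)$. Let $\bxi_0$ be a parameter at which (V) holds. Suppose that (P1) holds, that $\E[\bX^\top\bX]$ is non-singular, and that $\bz$ is independent of $\bX$ with density $f_0(\|\bz\|)$. Suppose that this density is positive and $C^2$ on $\{\|\bz\|\leq c_1\}$ for some $c_1>c_0$, and that $f_0$ is non-increasing with $f_0'<0$ on $(0,c_0]$. Take $b_0=\E\rho(r)$.

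Then $\bxi_0$ is the unique S-functional, problem~\eqref{eq:S} has a solution with probability tending to one, and every sequence of solutions is consistent. Conditions (P2) and (P3) hold, with $\bg=0$, $\lambda=s_k\int_0^\infty r^kf_0(r)\,\dd\rho(r)$, and
\[
\bH=\begin{pmatrix}H_1\,\E[\bX^\top\bSigma^{-1}\bX]&0\\0&H_2\,(\tr\,\bG_i\bG_j)_{i,j}\end{pmatrix},
\]
where
\[
H_1=-\frac{s_k}{k}\int_0^\infty r^{k-1}f_0'(r)\,\dd\rho(r),\qquad
H_2=-\frac{s_k}{2k(k+2)}\int_0^\infty r^{k+1}f_0'(r)\,\dd\rho(r).
\]
Hence, under (R0), Theorems~\ref{th:rate}--\ref{th:fbm} apply, with
\[
\bC_{n,\beta}=\frac{\E[\dot\rho_n(r)^2]}{nkH_1^2}\left(\E[\bX^\top\bSigma^{-1}\bX]\right)^{-1}.
\]
\end{corollary}

Normal and Student errors satisfy these conditions. If $\rho$ is $C^2$, integration by parts turns $H_1$ and $2kH_2$ into the constants $\alpha$ and $\gamma_1$ of~\cite{LGR}, and we recover the covariance of $\bbeta_n$ in their Corollary~6. For the densities considered here, the positivity assumptions of that corollary and its restriction to linear structures are not needed.

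\section{Examples}\label{sec:examples}
\begin{example}
The family
\[
\rho_\alpha(r)=1-(1-r^2/c_0^2)_+^\alpha,\qquad\alpha>0,
\]
contains Tukey's biweight ($\alpha=3$) and the truncated quadratic loss ($\alpha=1$), and approaches the zero-one loss as $\alpha\downarrow0$. Theorem~6 in~\cite{LGR} covers $\alpha>1$. The boundary of asymptotic normality is at $\alpha=1/2$.

If $\alpha>1/2$, then $I(\rho_\alpha)<\infty$ and~\eqref{eq:linear} holds.

If $\alpha=1/2$, then $\rho'(r)^2\sim\{2c_0(c_0-r)\}^{-1}$ as $r\uparrow c_0$, so that $\omega(\delta)^2\sim\frac12c_0^{k-2}\delta^2\log(1/\delta)$. The estimator is asymptotically normal but not $\sqrt n$-consistent. In the setting of Corollary~\ref{cor:ell},
\[
\sqrt{\frac n{\log n}}\,(\bbeta_n-\bbeta_0)\to
N\left(0,\ \frac{s_kc_0^{k-2}f_0(c_0)}{4kH_1^2}\left(\E[\bX^\top\bSigma^{-1}\bX]\right)^{-1}\right).
\]

If $\alpha<1/2$, the substitution $r=c_0-\delta x$ gives
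\[
\omega(\delta)^2\sim\delta^{1+2\alpha}\,c_0^{k-1}(2/c_0)^{2\alpha}\int_0^\infty\{x^\alpha-(x-1)_+^\alpha\}^2\,\dd x.
\]
Theorem~\ref{th:fbm} applies with $\kappa=\alpha+1/2$ and $\pi$ the point mass at $c_0$. The rate is $n^{1/(3-2\alpha)}$ and the limit is not normal.
\end{example}

\begin{example}
Let $\rho$ be discontinuous, with jumps $j_1,j_2,\ldots$ at $r_1,r_2,\ldots>0$. Write the squared increment as a double integral with respect to $\dd\rho$. Bounded convergence then shows that $\delta^{-1}\omega(\delta)^2\pi_\delta$ converges to the measure with masses $j_i^2r_i^{k-1}$ at the points $r_i$. So (R0) holds, and Theorem~\ref{th:fbm} applies with $\kappa=1/2$. A single jump, however small, gives rate $n^{1/3}$ and a non-normal limit.
\end{example}

\appendix
\section{Proofs and technical lemmas}
We write $C$ for constants that may change from line to line. Put $N=1+\|\bX\|$, $Q(\bh)=\frac12\bh^\top\bH\bh$, $\Gn=\sqrt n(\Pn-P)$, and
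\[
\Delta_\delta(r)=\rho(r+\delta)-\rho((r-\delta)_+).
\]
Let $\mu=\dd\rho$ be the Lebesgue--Stieltjes measure of $\rho$ on $(0,c_0]$. Then
\begin{equation}\label{eq:mu}
\mu((x,y))\leq\rho(y)-\rho(x)\leq\mu([x,y]),\qquad0\leq x\leq y.
\end{equation}

\subsection{The modulus}
\begin{lemma}\label{lem:omega}
\begin{enumerate}
\item[(i)] $\omega$ is non-decreasing, subadditive and continuous, and $\omega(t\delta)\leq(1+t)\omega(\delta)$. Moreover $\omega(\delta)\leq C\sqrt\delta$ for all $\delta$, and $\omega(\delta)\geq\delta/C$ for $\delta\leq1$.
\item[(ii)] $\omega(\delta)^2/\delta^2\to I(\rho)\in(0,\infty]$ as $\delta\downarrow0$. Hence $n\delta_n^2\to I(\rho)$.
\item[(iii)] Under (R0), $\int_0^{c_1}\Delta_\delta(r)^2r^{k-1}\dd r\leq C\omega(\delta)^2$ for all $\delta>0$.
\item[(iv)] If $I(\rho)<\infty$, then (R0) holds, and $\{\rho(\cdot+\delta)-\rho\}/\delta\to\rho'$ and $\Delta_\delta/\delta\to2\rho'$ in $L^2(r^{k-1}\dd r)$.
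\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. Subadditivity follows from Minkowski's inequality, because $r^{k-1}\leq(r+\delta)^{k-1}$. The two together give $\omega(t\delta)\leq(1+t)\omega(\delta)$, and in particular $\omega(\delta)\geq\delta\omega(1)/2>0$ for $\delta\leq1$. Finally,
\[
\omega(\delta)^2\leq a_0c_0^{k-1}\int_0^\infty\{\rho(r+\delta)-\rho(r)\}\,\dd r\leq a_0^2c_0^{k-1}\delta,
\]
which with subadditivity gives continuity. Note that (R0) now implies
\begin{equation}\label{eq:origin}
\delta^k\rho(K\delta)^2=o(\omega(\delta)^2)\quad\text{for every fixed }K.
\end{equation}

(ii) If $I(\rho)<\infty$, then $\{\rho(r+\delta)-\rho(r)\}^2r^{k-1}\leq\delta\int_r^{r+\delta}\rho'(s)^2s^{k-1}\dd s$, so $\omega(\delta)^2\leq\delta^2I(\rho)$. Fatou's lemma gives the matching lower limit. Conversely, let $\liminf\omega(\delta)/\delta<\infty$. A sequence of difference quotients then converges weakly in $L^2(r^{k-1}\dd r)$, and its limit is the distributional derivative of $\rho$ on $(0,\infty)$. So $\mu$ has a density in that space. Since $\rho$ is continuous at zero, $I(\rho)<\infty$.

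(iii) Only small $\delta$ needs attention. The range $r\leq2\delta$ contributes at most $(2\delta)^k\rho(3\delta)^2$. For $r>2\delta$ we have $r\leq2(r-\delta)$, so the rest is at most $2^{k-1}\omega(2\delta)^2$.

(iv) For $k=1$, (R0) follows from $\rho(\delta)^2\leq\delta\int_0^\delta\rho'(s)^2\dd s$. Both quotients converge almost everywhere, so it suffices to bound the upper limit of their norms by the norm of the limit. For the first this is (ii). For the second, the range $r\leq K\delta$ is negligible by~\eqref{eq:origin}. By Cauchy--Schwarz, the range $r>K\delta$ contributes at most $4\{K/(K-1)\}^{k-1}I(\rho)$ to the squared norm. Let $K\to\infty$.
\end{proof}

\subsection{Localization}
The functions $d(\cdot,\bxi)^2$ lie in a finite-dimensional space of polynomials, and $\rho$ is monotone on $[0,\infty)$. Hence $\{\rho(d(\cdot,\bxi))\}$ and $\{m_{\bzeta}-m_0\}$ are VC-subgraph classes~\cite[Lemmas~2.6.15 and~2.6.18]{VW}. They are jointly Borel in a Euclidean parameter, which takes care of measurability. We use two standard facts about VC-subgraph classes of bounded index.
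\begin{itemize}
\item[(E1)] A class with envelope $F$ satisfies $\E\sup_\phi|\Gn\phi|\leq C(PF^2)^{1/2}$ \cite[Theorems~2.6.7 and~2.14.1]{VW}.
\item[(E2)] Let classes $\{\phi_{n,\bt}:\|\bt\|\leq K\}$ have envelopes $\Phi_n$ with $P\Phi_n^2=O(1)$ and $P\Phi_n^21\{\Phi_n>\epsilon\sqrt n\}\to0$ for all $\epsilon>0$. Suppose that $P(\phi_{n,\bt_n}-\phi_{n,\bt_n'})^2\to0$ whenever $\bt_n-\bt_n'\to0$, and that the covariances converge pointwise. Then $\Gn\phi_{n,\bt}$ converges weakly, in the uniform norm, to a continuous centered Gaussian process \cite[Theorem~2.11.22]{VW}.
\end{itemize}
For $\|\bzeta\|\leq\delta$ and $\delta$ small, $|d(\bs,\bxi)-r|\leq C\delta(r+\|\bX\|)$. So if $r>c_1$, then $m_{\bzeta}=m_0=a_0$ unless $N\delta$ exceeds a fixed positive constant. It follows that
\begin{equation}\label{eq:envelope}
\sup_{\|\bzeta\|\leq\delta}|m_{\bzeta}-m_0|\leq F_\delta:=\Delta_{CN\delta}(r)1\{r\leq c_1\}+a_01\{CN\delta>1\}.
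\end{equation}
By (P1), $P(CN\delta>1)=o(\delta^2)$. Under (R0) and (P3), Lemma~\ref{lem:omega} gives
\begin{equation}\label{eq:envbound}
PF_\delta^2\leq C\,\E[\bar f(\bX)\omega(CN\delta)^2]+o(\delta^2)\leq C\omega(\delta)^2.
\end{equation}
In the setting of Theorem~\ref{th:rootn}(ii), take any $c_1>c_0$, so that $F_\delta\leq CN\delta$. In that setting, read $\delta$ for $\omega(\delta)$ and $n^{-1/2}$ for $\delta_n$ in~\eqref{eq:envbound} and in the next lemma. Put $E_n(\bzeta)=(\Pn-P)(m_{\bzeta}-m_0)$.

\begin{lemma}\label{lem:local}
Assume (R0) and (P3), or the conditions of Theorem~\ref{th:rootn}(ii). Then $\bet_n=O_P(\delta_n)$ and $\sqrt n\,\tau_n=\Gn\psi_\tau+o_P(1)$. Moreover, there are constants $0<e_n\leq n^{-2}$ such that, for every $\tilde\bet_n=O_P(\delta_n)$,
\begin{equation}\label{eq:basic}
E_n(\bzeta_n)+Q(\bet_n)+\tau_n\bg^\top\bet_n
\leq E_n(\tilde\bet_n,\tau_n-e_n)+Q(\tilde\bet_n)+\tau_n\bg^\top\tilde\bet_n+o_P(\delta_n^2).
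\end{equation}
\end{lemma}

\begin{proof}
We start as in~\cite[Lemma~4.1]{KP}. Restrict $\bzeta$ to a small fixed ball. By (E1), \eqref{eq:envbound} and~\eqref{eq:delta}, the expected supremum of $|E_n|$ over $\|\bzeta\|\leq2^j\delta_n$ is at most $C2^j\delta_n^2$ for $j\geq0$. So the probability that $|E_n(\bzeta)|>\epsilon\|\bzeta\|^2$ somewhere in $2^{j-1}\delta_n<\|\bzeta\|\leq2^j\delta_n$ is at most $C2^{-j}/\epsilon$. Summing over large $j$ shows that for each $\epsilon>0$,
\begin{equation}\label{eq:peel}
|E_n(\bzeta)|\leq\epsilon\|\bzeta\|^2+O_P(\delta_n^2),\quad\text{uniformly in }\bzeta.
\end{equation}

The function $M(0,\cdot)$ is continuous near $0$, because either $\rho$ is continuous or $r$ has no atoms in $[0,c_1]$. Choose $0<e_n\leq n^{-2}$ with $|M(0,\tau-e_n)-M(0,\tau)|\leq n^{-2}$ for all small $\tau$. A parameter with a smaller determinant than $\bxi_n$ violates the constraint. So, with probability tending to one,
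\begin{equation}\label{eq:feasible}
\Pn m_{\bzeta_n}\leq b_0<\Pn m_{(\bet,\tau_n-e_n)}\quad\text{for all small }\bet.
\end{equation}
Write $\Pn m_{\bzeta}=Z_n+E_n(\bzeta)+M(\bzeta)$, where $Z_n=(\Pn-P)m_0=O_P(n^{-1/2})$.

Compare the outer terms of~\eqref{eq:feasible} for $\bet=0$. By (P2) and~\eqref{eq:peel} with $\epsilon$ small, $\|\bet_n\|^2\leq C\tau_n^2+O_P(\delta_n^2)$. Both outer terms are therefore of the form
\[
b_0+Z_n-\lambda\tau_n+o_P(|\tau_n|)+O_P(\delta_n^2).
\]
They lie on opposite sides of $b_0$, and $\delta_n^2=O(n^{-2/3})$. Hence $\tau_n=Z_n/\lambda+o_P(n^{-1/2})$, and then $\bet_n=O_P(\delta_n)$. Taking $\bet=\tilde\bet_n$ in~\eqref{eq:feasible} and applying (P2) gives~\eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:linear}
Assume (P3) and $I(\rho)<\infty$, or the conditions of Theorem~\ref{th:rootn}(ii). Then $\E\bpsi=0$, $\E\|\bpsi\|^2<\infty$, and~\eqref{eq:linear} holds.
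\end{lemma}

\begin{proof}
Here $\delta_n$ is of order $n^{-1/2}$. Put $\phi_{n,\bt}=\sqrt n(m_{\bt/\sqrt n}-m_0)$ and $\dot m=\rho'(r)(\ba,-r)$. If $\bt_n\to\bt$, then $\phi_{n,\bt_n}\to\bt^\top\dot m$ almost surely. This also holds at $r=0$, where differentiability of the even function $\rho$ forces $\rho'(0)=0$.

The envelopes $\sqrt nF_{K/\sqrt n}$ are uniformly square integrable. In the Lipschitz case they are bounded by $CN$. In the other case they converge in $L^2(P)$ to a multiple of $N\rho'(r)$, by Lemma~\ref{lem:omega}(iv) for fixed $\bX$, followed by dominated convergence with bound $C\bar f(\bX)N^2$.

Hence $\phi_{n,\bt_n}\to\bt^\top\dot m$ in $L^2(P)$. In particular $P\dot m=\nabla M(0)$, so $\E[\rho'(r)\ba]=0$. By (E2), the process $\Gn\phi_{n,\bt}=nE_n(\bt/\sqrt n)$ is asymptotically equicontinuous. It therefore equals $\bt^\top\Gn\dot m+o_P(1)$ uniformly on bounded sets.

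Put $\bU_n=\Gn(\rho'(r)\ba)+\sqrt n\,\tau_n\bg$ and take $\tilde\bet_n=-\bH^{-1}\bU_n/\sqrt n$ in~\eqref{eq:basic}. This gives $Q(\sqrt n\,\bet_n+\bH^{-1}\bU_n)\leq o_P(1)$. Thus $\sqrt n\,\bzeta_n=\Gn\bpsi+o_P(1)$, and the delta method finishes the proof.
\end{proof}

\subsection{Limit points of the local criterion}
The next lemma takes the place of differentiability and of self-similarity.

\begin{lemma}\label{lem:radial}
Assume (R0). Every subsequence of $(\delta_n)$ has a further subsequence for which there are a probability measure $\pi$ on $[0,c_0]$ and a measurable function $w\geq0$ on $[0,c_0]\times[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] Let $F\geq0$, $t_1$ and $t_2$ be continuous on $[0,c_1]$. Let $d_{n,1},d_{n,2}\geq0$ be measurable functions on $[0,c_1]$ such that, for some $\epsilon_n\to0$,
\begin{equation}\label{eq:dn}
|d_{n,i}(r)-r-\delta_nt_i(r)|\leq\delta_n\{\epsilon_n+C\min(1,\delta_n/r)\},\qquad i=1,2.
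\end{equation}
Then
\begin{equation}\label{eq:radial}
\frac1{\omega(\delta_n)^2}\int_0^{c_1}\{\rho(d_{n,1})-\rho(d_{n,2})\}^2F\,r^{k-1}\dd r
\to\int w(r,|t_1(r)-t_2(r)|)F(r)\,\pi(\dd r).
\end{equation}
\item[(ii)] For every $r$, the function $\sqrt{w(r,\cdot)}$ is continuous, non-decreasing and subadditive, with $w(r,0)=0$ and $w(r,1)=1$. Moreover $0<w(r,t)\leq t+4t^2$ for $t>0$.
\item[(iii)] $w(r,2t)\leq4w(r,t)$. If, for a given $r$, equality holds for all $t$, then $w(r,t)=t^2$ for all $t$.
\end{enumerate}
In particular, $\pi_{\delta_n}\to\pi$ weakly and
\begin{equation}\label{eq:ratio}
\omega(t\delta_n)^2/\omega(\delta_n)^2\to\int w(r,t)\,\pi(\dd r).
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_n$. Let $\nu_\delta$ be the image of the measure
\[
\delta\,\omega(\delta)^{-2}\,r_1^{k-1}\mu(\dd r_1)\mu(\dd r_2)
\]
under $(r_1,r_2)\mapsto(r_1,x)$, where $x=|r_1-r_2|/\delta$. By~\eqref{eq:origin}, for fixed $K$ and $R$,
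\begin{equation}\label{eq:small}
\nu_\delta(r_1\leq K\delta,\ x\leq R)\to0.
\end{equation}
Suppose that $x\leq R$ and $r_1>2(R+1)\delta$. The points $r$ with $r_1,r_2\in(r,r+(R+1)\delta)$ form an interval of length at least $\delta$, on which $r\geq r_1/2$. By~\eqref{eq:mu} and Fubini's theorem,
\[
\nu_\delta(x\leq R)\leq2^{k-1}\omega((R+1)\delta)^2/\omega(\delta)^2+o(1)=O(1).
\]
So along a subsequence, $\nu_\delta$ converges vaguely to a locally finite measure $\nu$ on $[0,c_0]\times[0,\infty)$. We first show that the left side of~\eqref{eq:radial} then converges to
\begin{equation}\label{eq:nulimit}
\int(|t_1(r)-t_2(r)|-x)_+F(r)\,\nu(\dd r,\dd x).
\end{equation}

Choose $L$ with $|t_i|\leq L$ and $|d_{n,i}(r)-r|\leq L\delta$. By~\eqref{eq:mu}, the integral on the left of~\eqref{eq:radial} lies between two quantities of the form
\begin{equation}\label{eq:triple}
\iint\left(\int_{A(r_1,r_2)}F(r)r^{k-1}\dd r\right)\mu(\dd r_1)\mu(\dd r_2).
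\end{equation}
Here $A(r_1,r_2)$ is the set of $r\in[0,c_1]$ for which $r_1$ and $r_2$ both lie between $d_{n,1}(r)$ and $d_{n,2}(r)$, strictly for the lower bound and weakly for the upper bound. In both cases this set lies within $L\delta$ of $r_1$, and it is empty unless $x\leq2L$. Pairs with $r_1\leq K\delta$ thus contribute $o(\omega(\delta)^2)$, by~\eqref{eq:origin}.

Fix $\epsilon>0$. Take first $K$ and then $n$ large. For $K\delta<r_1\leq c_0$ and $|r-r_1|\leq L\delta$ we then have $r\in[0,c_1]$ and
\[
|d_{n,i}(r)-r-\delta t_i(r_1)|\leq\epsilon\delta,\qquad
|F(r)r^{k-1}-F(r_1)r_1^{k-1}|\leq\epsilon r_1^{k-1}.
\]
The points $r$ for which $r_1$ and $r_2$ lie between $r+\delta t_1(r_1)$ and $r+\delta t_2(r_1)$ form an interval of length $\delta(|t_1(r_1)-t_2(r_1)|-x)_+$. The Lebesgue measure of $A(r_1,r_2)$ differs from this by at most $2\epsilon\delta$. Together with~\eqref{eq:small}, this shows that~\eqref{eq:triple}, divided by $\omega(\delta)^2$, equals~\eqref{eq:nulimit} with $\nu_\delta$ in place of $\nu$, up to an error $C\epsilon+o(1)$. The integrand is continuous with compact support, so convergence to~\eqref{eq:nulimit} follows.

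Apply this with $d_{n,1}=r+(s+t)\delta$ and $d_{n,2}=r+s\delta$, where $s,t\geq0$. We obtain the weak convergence
\[
\omega(\delta)^{-2}\{\rho(r+(s+t)\delta)-\rho(r+s\delta)\}^2r^{k-1}\dd r\ \to\ \Pi_t(\dd r):=\int_x(t-x)_+\,\nu(\dd r,\dd x).
\]
Hence $\pi:=\Pi_1$ is a probability measure. Since $(y+z)^2\leq y^2/\alpha+z^2/(1-\alpha)$,
\begin{equation}\label{eq:sub}
\Pi_{s+t}\leq\Pi_s/\alpha+\Pi_t/(1-\alpha),\qquad0<\alpha<1.
\end{equation}
In particular $\Pi_t\leq4^j\pi$ for $t\leq2^j$, $j\geq0$. The first marginal of $\nu$ on $\{x\leq R\}$ is at most $\Pi_{R+1}$. We can therefore disintegrate $\nu(\dd r,\dd x)=\pi(\dd r)\nu^r(\dd x)$, with $\nu^r$ locally finite. Setting $w(r,t)=\int(t-x)_+\nu^r(\dd x)$ proves (i).

The function $w(r,\cdot)$ is continuous, convex and non-decreasing, and it vanishes at $0$. For $\pi$-almost every $r$ we have $w(r,1)=1$, and $w(r,\cdot)$ satisfies~\eqref{eq:sub} for all rational $s,t,\alpha$. Minimizing over $\alpha$ gives subadditivity of $\sqrt{w(r,\cdot)}$. On the exceptional null set, put $w(r,t)=t^2$. Convexity gives $w(r,t)\leq t$ for $t\leq1$. Subadditivity gives $w(r,t)\leq4t^2$ for $t\geq1$, and $1\leq\lceil1/t\rceil^2w(r,t)$. This proves (ii) and the inequality in (iii).

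Finally, let $\chi=\sqrt{w(r,\cdot)}$ satisfy $\chi(2t)=2\chi(t)$ for all $t$. For integers $1\leq m\leq2^j$,
\[
2^j\chi(t)=\chi(2^jt)\leq\chi(mt)+(2^j-m)\chi(t).
\]
Hence $\chi(mt)=m\chi(t)$, and continuity gives $\chi(t)=t$.
\end{proof}

We next study the minimizers of the limit processes. The link between uniqueness and linear perturbations, used in part (i) below, appears in Pimentel~\cite{Pim}. The idea of combining stationary increments with the Cameron--Martin theorem to exclude atoms is due to Cattaneo, Cox, Jansson and Nagasawa~\cite{CCJN}. They require the drift to belong locally to the Cameron--Martin space. That can fail for our limit processes, and part (ii) does without it.

\begin{lemma}\label{lem:gauss}
Let $W$ be a continuous centered Gaussian process on $\R^p$ with $W(0)=0$ and $\E\{W(\bh)-W(\bh')\}^2=\sigma^2(\bh-\bh')$, where $\sigma^2(\bh)\leq C(\|\bh\|+\|\bh\|^2)$. Let $\bb\in\R^p$ and $\bv=\bH^{-1}\bb$.
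\begin{enumerate}
\item[(i)] Almost surely $W+Q$ has a unique minimizer $\bT$, and the law of $\bT$ is symmetric.
\item[(ii)] If $\sigma^2(t\bv)>0$ for some $t$, then $\bb^\top\bT$ has no atoms.
\item[(iii)] If $\bb^\top\bT$ is normally distributed, then $\sigma^2(t\bv)=t^2\sigma^2(\bv)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Dudley's entropy bound gives
\begin{equation}\label{eq:dudley}
\E\sup_{\|\bh\|\leq t}|W(\bh)|\leq Ct,\qquad t\geq1.
\end{equation}
Dividing by $t^2$ and summing over dyadic $t$ shows that $W(\bh)=o(\|\bh\|^2)$ at infinity, almost surely. So $W(\bh)+Q(\bh)-\bx^\top\bh$ attains its minimum for every $\bx$. The minimum value is concave in $\bx$, and the negative of each minimizer is a supergradient. Hence the minimizer $\bT(\bx)$ is unique for almost every $\bx$.

Now $Q(\bh)-\bx^\top\bh$ equals $Q(\bh-\bH^{-1}\bx)$ up to a constant, and $W$ has stationary increments. So the probability of uniqueness does not depend on $\bx$, and by Fubini's theorem it equals one. The same translation shows that
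\begin{equation}\label{eq:shift}
\bT(\bx)\overset{d}{=}\bT+\bH^{-1}\bx.
\end{equation}
Symmetry holds because $W(-\,\cdot)$ has the same law as $W$.

(ii) Fix $t_0\in\R$. Let $\ell$ be a smooth function with $|\ell(\bh)|\leq C(1+\|\bh\|)$. For a fixed path of $W$, consider the finite concave function
\[
(\bx,s)\mapsto\min_{\bh}\{W(\bh)+s\ell(\bh)+Q(\bh)-\bx^\top\bh\}
\]
on $\R^{p+1}$. If $\bT(\bx,s)$ is a minimizer, then $(-\bT(\bx,s),\ell(\bT(\bx,s)))$ is a supergradient. By Alexandrov's theorem~\cite[Theorem~14.25]{Vil}, any selection of supergradients of a finite concave function is differentiable almost everywhere, with a symmetric derivative. So, almost everywhere, $\bA=\partial\bT(\bx,s)/\partial\bx$ is symmetric and
\[
\partial\bT(\bx,s)/\partial s=-\bA\nabla\ell(\bT(\bx,s)).
\]
The gradient of $\bb^\top\bT(\bx,s)-\bv^\top\bx$ vanishes at almost every point where this function equals $t_0$, namely at the density points of that level set at which it is differentiable. There we have $\bA\bb=\bv$ and $\bb^\top\partial\bT(\bx,s)/\partial s=0$, and therefore $\bv^\top\nabla\ell(\bT(\bx,s))=0$. Thus
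\[
\{(\bx,s):\ \bb^\top\bT(\bx,s)-\bv^\top\bx=t_0,\ \ \bv^\top\nabla\ell(\bT(\bx,s))\neq0\}
\]
is a Lebesgue null set.

Now take $\ell(\bh)=\E[W(\bh)Z]$, where $Z=\int W(\by)\,\partial_{\bv}\chi(\by)\,\dd\by$ and $\chi$ is smooth with compact support. Since $\int\partial_{\bv}\chi=0$,
\[
\ell(\bh)=\frac12\int\sigma^2(\by)\{\partial_{\bv}\chi(\by)-\partial_{\bv}\chi(\by+\bh)\}\,\dd\by,\qquad
\bv^\top\nabla\ell(\bh)=-\frac12\int\sigma^2(\by)\,\partial_{\bv}^2\chi(\by+\bh)\,\dd\by.
\]
This $\ell$ is smooth, and it grows at most linearly by Cauchy--Schwarz. By the Cameron--Martin theorem, $W+s\ell$ and $W$ have equivalent laws. With Fubini's theorem we conclude that, for almost every $\bx$,
\begin{equation}\label{eq:null}
\Pr\left(\bb^\top\bT(\bx)-\bv^\top\bx=t_0,\ \ \bv^\top\nabla\ell(\bT(\bx))\neq0\right)=0.
\end{equation}

There is a $\chi$ with $\int\sigma^2\,\partial_{\bv}^2\chi\neq0$. Otherwise the continuous function $\sigma^2$ would be affine along $\bv$, and $t\mapsto\sigma^2(t\bv)$, being even and zero at $0$, would vanish. The translates of $\chi$ by rational vectors give countably many $\ell$ for which the functions $\bv^\top\nabla\ell$ have no common zero. So~\eqref{eq:null} yields $\Pr(\bb^\top\bT(\bx)-\bv^\top\bx=t_0)=0$ for almost every $\bx$. By~\eqref{eq:shift}, this probability equals $\Pr(\bb^\top\bT=t_0)$.

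(iii) The function $\sigma^2$ is real, continuous and negative definite. The L\'evy--Khinchin formula~\cite[\S18]{BF} gives
\[
\sigma^2(\bh)=\bh^\top\bS\bh+\sigma_1^2(\bh),\qquad
\sigma_1^2(\bh)=\int(1-\cos\bh^\top\by)\,\mathcal L(\dd\by),
\]
with $\bS$ positive semi-definite and $\int\min(1,\|\by\|^2)\mathcal L(\dd\by)<\infty$. By dominated convergence, $\sigma_1^2(\bh)=o(\|\bh\|^2)$ at infinity. We may take $W(\bh)=\bh^\top\bU+W_1(\bh)$, where $\bU\sim N(0,\bS)$ is independent of a continuous process $W_1$ that corresponds to $\sigma_1^2$. Apply~\eqref{eq:shift} to $W_1$, conditionally on $\bU$. This gives
\[
\bT\overset{d}{=}\bT_1-\bH^{-1}\bU,
\]
where $\bT_1$ minimizes $W_1+Q$ and is independent of $\bU$. The characteristic function of $\bb^\top\bT_1$ is then a quotient of two normal characteristic functions. So $\bb^\top\bT_1$ is normal or constant.

If $t<\|\bT_1\|\leq2t$, then $\sup_{\|\bh\|\leq2t}|W_1(\bh)|\geq t^2/C$. This supremum has mean $O(t)$ by~\eqref{eq:dudley}, and the maximal variance is $o(t^2)$. Borell's concentration inequality, summed over dyadic shells, gives $\Pr(\|\bT_1\|>t)=O(e^{-Kt^2})$ for every $K$. Hence $\bb^\top\bT_1$ is constant. By (ii), $\sigma_1^2(t\bv)=0$ for all $t$.
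\end{proof}

\begin{lemma}\label{lem:limit}
Assume (R0), (P3) and $I(\rho)=\infty$. Along a subsequence as in Lemma~\ref{lem:radial}, $\bzeta_n/\delta_n\to(\bT,0)$ in distribution, where $\bT$ is as in Lemma~\ref{lem:gauss} with
\begin{equation}\label{eq:sigma}
\sigma^2(\bh)=\int\E\left[\int w(r,|\bh^\top\ba(r,\bu,\bX)|)\,f(r\bu|\bX)\,\dd\bu\right]\pi(\dd r).
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_{n,\bt}=(m_{\delta_n\bt}-m_0)/\omega(\delta_n)$ for $\bt\in\R^{p+1}$. By~\eqref{eq:delta}, $W_n(\bt):=\Gn\phi_{n,\bt}=E_n(\delta_n\bt)/\delta_n^2$.

Let $\bt_n\to\bt$ and fix $(\bu,\bX)$. At $\bz=r\bu$ and $\bzeta=\delta_n\bt_n$, the distance $d$ equals $\|r\bu+\delta_n\be_n(r)\|$. Here $\be_n$ converges uniformly on $[0,c_1]$ to an affine function $\be$ with $\bu^\top\be(r)=\bt^\top(\ba,-r)$. Since
\[
0\leq\|r\bu+\delta\be\|-r-\delta\bu^\top\be\leq\min\{2\delta\|\be\|,\ \delta^2\|\be\|^2/(2r)\},
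\]
condition~\eqref{eq:dn} holds. Apply~\eqref{eq:radial} with $F(r)=f(r\bu|\bX)$, and integrate over $(\bu,\bX)$. Dominated convergence applies with bound $C\bar f(\bX)N^2$, by~\eqref{eq:envelope} and Lemma~\ref{lem:omega}. The region $r>c_1$ contributes $o(\delta_n^2)/\omega(\delta_n)^2\to0$. So, if also $\bt_n'\to\bt'$,
\[
P(\phi_{n,\bt_n}-\phi_{n,\bt_n'})^2\to
\int\E\left[\int w\big(r,|(\bt-\bt')^\top(\ba,-r)|\big)f(r\bu|\bX)\,\dd\bu\right]\pi(\dd r).
\]
The limit vanishes for $\bt=\bt'$, which gives the continuity condition in (E2). The covariances converge by polarization, since $P\phi_{n,\bt}=O(\delta_n/\omega(\delta_n))\to0$. The envelopes $F_{K\delta_n}/\omega(\delta_n)$ are bounded in $L^2(P)$ by~\eqref{eq:envbound}. They are uniformly $o(\sqrt n)$, because $\sqrt n\,\omega(\delta_n)=n\delta_n^2\to\infty$.

By (E2), $W_n$ converges weakly on every ball to a continuous Gaussian process. Its restriction $W$ to $\R^p\times\{0\}$ has stationary increments with variance~\eqref{eq:sigma}. By Lemma~\ref{lem:radial}(ii) and (P3), it satisfies the conditions of Lemma~\ref{lem:gauss}.

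By Lemma~\ref{lem:local}, $\bh_n=\bet_n/\delta_n$ is tight and $\tau_n/\delta_n\to0$ in probability. Asymptotic equicontinuity and~\eqref{eq:basic} give, for each fixed $\bh$,
\[
W_n(\bh_n,0)+Q(\bh_n)\leq W_n(\bh,0)+Q(\bh)+o_P(1).
\]
Any joint limit point $(W,\bh^*)$ of $(W_n(\cdot,0),\bh_n)$ thus satisfies $W(\bh^*)+Q(\bh^*)\leq W(\bh)+Q(\bh)$ for all rational $\bh$, almost surely. Hence $\bh^*=\bT$.
\end{proof}

\subsection{Proofs of the main results}
For admissible $\bc$, write $\bJ^\top\bc=(\bb,c_\tau)$ and $\bv=\bH^{-1}\bb=(\bv_\beta,\bv_\gamma)$. Since $\log\det\bV=2k\tau+\log\det\bSigma$, admissibility gives $\bb\neq0$. Moreover,
\begin{equation}\label{eq:contrast}
\bc^\top(\bxi_n-\bxi_0)=\bb^\top\bet_n+c_\tau\tau_n+o_P(\delta_n).
\end{equation}

\begin{lemma}\label{lem:nondeg}
Let $\bc$ be admissible. For every $r>0$, the map $\bu\mapsto\bv^\top\ba(r,\bu,\bX)$ is non-constant with positive probability. In the setting of Lemma~\ref{lem:limit}, the same holds for $\pi$-almost every $r\in[0,c_0]$, and $\sigma^2(\bv)>0$.
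\end{lemma}

\begin{proof}
The odd part of the map is $-\bu^\top\bSigma^{-1/2}\bX\bv_\beta$. If $\bv_\beta\neq0$, then $P(\bX\bv_\beta\neq0)>0$. Otherwise $M$ would be constant in that direction, contrary to (P2). So in this case the claim holds for all $r\geq0$. This case includes $\bc=(\bc_\beta,0)$, because then $\bc_\beta^\top\bv_\beta=\bb^\top\bH^{-1}\bb>0$.

If $\bv_\beta=0$, then $\sum_jv_{\gamma,j}\bG_j$ is non-zero with trace zero. Its quadratic form is therefore non-constant on the sphere, and the claim holds for $r>0$. In this case $\rho$ is Lipschitz near zero. So, when $I(\rho)=\infty$, we have $\pi_\delta([0,\epsilon))\leq C\delta^2/\omega(\delta)^2\to0$ for some $\epsilon>0$, and hence $\pi(\{0\})=0$.

Finally, $\sigma^2(\bv)>0$ follows from~\eqref{eq:sigma} and the positivity of $w$ and $f$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:rate}}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:local}. For (ii), first let $I(\rho)<\infty$. Then $n\delta_n^2\to I(\rho)$, and by Lemma~\ref{lem:linear} the limit is a centered normal law. The variable $\bc^\top\bJ\bpsi$ equals $-\rho'(r)\bv^\top\ba$ plus a function of $r$, and $\rho'>0$ on a set of positive measure. By Lemma~\ref{lem:nondeg} and (P3), its variance is positive.

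Now let $I(\rho)=\infty$. By~\eqref{eq:contrast} and Lemma~\ref{lem:limit}, every subsequential limit is the law of some $\bb^\top\bT$. It is symmetric and has no atoms by Lemmas~\ref{lem:nondeg} and~\ref{lem:gauss}. The two-sided bound follows from tightness and the absence of an atom at zero in every limit point.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:rootn}}
\begin{proof}
Lemma~\ref{lem:linear} gives (ii) and the sufficiency in (i). If $I(\rho)=\infty$, then $\sqrt n\,\delta_n\to\infty$ by Lemma~\ref{lem:omega}(ii). The divergence, and hence the necessity, follows from Theorem~\ref{th:rate}(ii).
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:normal}}
\begin{proof}
Clearly (b) implies (c). If $I(\rho)<\infty$, then (a) holds by Lemma~\ref{lem:omega}(ii), and $\bpsi_n\to\bpsi$ in $L^2(P)$ by Lemma~\ref{lem:omega}(iv). So (b) follows from~\eqref{eq:linear} and the positivity of the variances shown in the proof of Theorem~\ref{th:rate}. From now on let $I(\rho)=\infty$.

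Assume (a). It suffices to prove (b) along each subsequence provided by Lemma~\ref{lem:radial}. By~\eqref{eq:ratio},
\[
\int\{4w(r,t)-w(r,2t)\}\,\pi(\dd r)=0\quad\text{for all }t.
\]
The integrand is non-negative and continuous in $t$. So Lemma~\ref{lem:radial}(iii) gives $w(r,t)=t^2$ for $\pi$-almost every $r$. Thus $\sigma^2(\bh)=\bh^\top\bS\bh$, where
\[
\bS=\int\mathbf K\,\dd\pi,\qquad\mathbf K(r)=\E\int\ba\ba^\top f(r\bu|\bX)\,\dd\bu.
\]
The process $W$ is then linear, and $\bT\sim N(0,\bH^{-1}\bS\bH^{-1})$. The function $\mathbf K$ is continuous, so by~\eqref{eq:delta},
\[
\frac{\E[\dot\rho_n(r)^2\ba\ba^\top]}{n\delta_n^2}=\int\mathbf K\,\dd\pi_{\delta_n}\to\bS.
\]
Since $\psi_\tau$ is bounded and $n\delta_n^2\to\infty$, the matrix $\bC_n/\delta_n^2$ converges to the covariance matrix of the limit of $(\bxi_n-\bxi_0)/\delta_n$. Its quadratic form at an admissible $\bc$ equals $\sigma^2(\bv)>0$. In particular its leading block is positive definite. This proves (b).

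Assume (c), and consider any subsequence provided by Lemma~\ref{lem:radial}. The limit $\bb^\top\bT$ is non-degenerate, so it is normal by the convergence of types theorem. Lemma~\ref{lem:gauss}(iii) gives $4\sigma^2(t\bv)-\sigma^2(2t\bv)=0$ for all $t$. Insert~\eqref{eq:sigma}. The integrand is non-negative and continuous in $t$, and $f>0$. So for almost every $(r,\bu,\bX)$,
\[
w(r,2t|\bv^\top\ba|)=4w(r,t|\bv^\top\ba|)\quad\text{for all }t\geq0.
\]
By Lemma~\ref{lem:nondeg}, for $\pi$-almost every $r$ we can choose such a $(\bu,\bX)$ with $\bv^\top\ba\neq0$. Then $w(r,t)=t^2$ by Lemma~\ref{lem:radial}(iii). In view of~\eqref{eq:ratio}, we have shown that $\omega(t\delta_n)/\omega(\delta_n)\to t$ along the whole sequence. By monotonicity the convergence is locally uniform in $t$.

It remains to pass from $(\delta_n)$ to an arbitrary $\delta\downarrow0$. Put $\chi(\delta)=\omega(\delta)/\delta^2$ and $n=\lceil\chi(\delta)^2\rceil$. Then $n\to\infty$ and $\chi(\delta)/\chi(\delta_n)\to1$. Since $\chi(t\delta)\leq2\chi(\delta)/t$ for $t\geq1$, eventually $\delta/\delta_n\in[1/3,3]$. Uniform convergence on $[1/3,6]$ now gives (a).
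\end{proof}

\paragraph*{Proof of Theorem~\ref{th:fbm}}
\begin{proof}
Along any subsequence provided by Lemma~\ref{lem:radial}, the measure in that lemma is the given $\pi$. For continuous $F\geq0$, \eqref{eq:radial} yields
\[
\int w(r,t)F(r)\,\pi(\dd r)=\lim_{n}\frac{\omega(t\delta_n)^2}{\omega(\delta_n)^2}\int F\,\dd\pi_{t\delta_n}=t^{2\kappa}\int F\,\dd\pi.
\]
So $w(r,t)=t^{2\kappa}$ for $\pi$-almost every $r$. The limit in Lemma~\ref{lem:limit} therefore does not depend on the subsequence, and the delta method finishes the proof.
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:ell}}
\begin{proof}
Condition (P3) is immediate. Put $f(\bz)=f_0(\|\bz\|)$, $\varphi(\bz)=a_0-\rho(\|\bz\|)$, and
\[
\Phi(\bv,\bC)=\int\varphi(\bC^{-1/2}(\bz-\bv))f(\bz)\,\dd\bz.
\]
As a function of $(\bbeta,\bV)$, we have $a_0-M=\E\Phi(\bSigma^{-1/2}\bX(\bbeta-\bbeta_0),\bC)$, where $\bC=\bSigma^{-1/2}\bV\bSigma^{-1/2}$. With $B_r$ the centered ball of radius $r$,
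\begin{equation}\label{eq:mixture}
\Phi(\bv,\bC)=\int\Pr(\bz\in\bv+\bC^{1/2}B_r)\,\mu(\dd r).
\end{equation}
Since $f_0$ is non-increasing, a centered ball has maximal probability among sets of at most its volume. For radii in $(0,c_0]$ it is the only maximizer, up to null sets. So, as in~\cite[Theorem~1]{D87},
\begin{equation}\label{eq:rearr}
\Phi(\bv,\bC)\leq\Phi(0,s^2\bI_k)\quad\text{whenever }\det\bC\leq s^{2k},
\end{equation}
and for $s=1$ equality forces $(\bv,\bC)=(0,\bI_k)$.

\emph{Consistency.} We claim that $\limsup M(\bbeta_j,\bV_j)\leq b_0$ and $\limsup\det\bV_j\leq\det\bSigma$ imply $(\bbeta_j,\bV_j)\to(\bbeta_0,\bSigma)$. Thin strips have uniformly small probability, so the smallest eigenvalue of $\bC_j$ stays away from zero. The largest is then bounded. Along a subsequence, $\bC_j$ converges to a positive definite $\bC$ with $\det\bC\leq1$.

Suppose that $\|\bbeta_j\|\to\infty$ with limiting direction $\be$. Then $\Phi\to0$ on $\{\bX\be\neq0\}$, and~\eqref{eq:rearr} gives
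\[
\limsup\,\{a_0-M(\bbeta_j,\bV_j)\}\leq P(\bX\be=0)\,\Phi(0,\bI_k)<a_0-b_0,
\]
a contradiction. So we may assume that $\bbeta_j\to\bbeta$. Continuity of $\Phi$ and the equality case of~\eqref{eq:rearr} give $\bC=\bI_k$ and $\bX(\bbeta-\bbeta_0)=0$ almost surely. This proves the claim, and with it the uniqueness of $\bxi_0$.

By (V), the point $(\bbeta_0,\bSigma)$ has arbitrarily small compact neighborhoods $U$ in $\R^q\times\mathcal V$. By the claim, there is an $\epsilon>0$ such that $U$ contains all parameters with $M\leq b_0+\epsilon$ and $\det\bV\leq e^{2k\epsilon}\det\bSigma$. By (E1), the empirical constraint function converges uniformly to $M$ in probability. Also $M(\bbeta_0,e^{2\epsilon}\bSigma)<b_0$. So, with probability tending to one, this point is feasible and all feasible points with no larger determinant lie in $U$. They form a closed set because $\rho$ is lower semicontinuous. Existence and consistency follow.

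\emph{Condition (P2).} Differentiating~\eqref{eq:mixture} gives $\lambda$. Near $\bxi_0$ we have $\bC=e^{2\tau}e^{\bG}$, where $\tr\,\bG=0$ and $\bG=\sum_j\gamma_j\bG_j+o(\|\bgamma\|)$. For symmetric $\bG$ of trace zero,
\[
\Phi(\bv,e^{2\tau}e^{\bG})=e^{k\tau}\int\varphi(\by)f(\bv+e^\tau e^{\bG/2}\by)\,\dd\by.
\]
This function is $C^2$ near $(\bv,\bG,\tau)=0$. By~\eqref{eq:rearr}, for each $\tau$ it is maximal at $(\bv,\bG)=0$. It is even in $\bv$, so its mixed derivatives in $\bv$ and $\bG$ vanish at $0$. The vector fields $\be(\by)=\bv$ and $\be(\by)=\bG\by/2$ have divergence zero. The second derivative of $\int_{B_r}f$ along the flow of either field is therefore
\[
\int_{B_r}(\be^\top\nabla)^2f\,\dd\by=r^{k-1}f_0'(r)\int\{\bu^\top\be(r\bu)\}^2\,\dd\bu.
\]
We have $\int(\bu^\top\bv)^2\dd\bu=s_k\|\bv\|^2/k$ and $\int(\bu^\top\bG\bu)^2\dd\bu=2s_k\tr(\bG^2)/\{k(k+2)\}$. Integrating against $\mu$, we find as $(\bv,\bG,\tau)\to0$,
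\[
\Phi(0,e^{2\tau}\bI_k)-\Phi(\bv,e^{2\tau}e^{\bG})=\tfrac12H_1\|\bv\|^2+\tfrac12H_2\tr(\bG^2)+o(\|\bv\|^2+\|\bG\|^2).
\]
For small $(\bG,\tau)$, the left side lies between $0$ and $C(\|\bv\|^2+\|\bG\|^2)$ for all $\bv$. Dominated convergence over $\bX$ now gives (P2), and $H_1,H_2>0$ because $f_0'<0$ on $(0,c_0]$. The formula for $\bC_{n,\beta}$ follows from the independence of $r$, $\bu$ and $\bX$.
\end{proof}

\paragraph*{Proof of Remark~\ref{rem:P2}}
\begin{proof}
Under the hypotheses of~\cite[Theorem~6]{LGR}, $M$ is $C^1$. Put $D(\btheta)=\log\det\bV(\btheta)$. The expected score $\Lambda$ of~\cite{LGR}, which is assumed to have a non-singular derivative at $\bxi_0$, can be written as
\[
\Lambda_{\bbeta}=-\nabla_{\bbeta}M,\qquad
\Lambda_{\btheta}=2(\btheta^\top\nabla D)\nabla_{\btheta}M-(2\btheta^\top\nabla_{\btheta}M+M-b_0)\nabla D.
\]
Optimality of $\bxi_0$ gives $M(\bet,0)\geq b_0=M(0)$ for small $\bet$. Hence $\nabla_{\bet}M(0)=0$ and $\Lambda(\bxi_0)=0$.

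We have $\btheta^\top\Lambda_{\btheta}=-(\btheta^\top\nabla D)(M-b_0)$. If $\btheta_0^\top\nabla D(\btheta_0)$ were zero, the right side would be $o(\|\bxi-\bxi_0\|)$ and the derivative of $\Lambda$ would be singular. So $\btheta$ and the vectors $\partial\btheta/\partial\gamma_j$, which are orthogonal to $\nabla D$, form a basis near $\btheta_0$. Multiplying $\Lambda_{\btheta}$ by these vectors shows that $(\nabla_{\bet}M,M-b_0)$ is a continuous invertible matrix times $\Lambda$. It is therefore differentiable at $\bzeta=0$, with a non-singular derivative of the form
\[
\begin{pmatrix}\bH&\bg\\0&-\lambda\end{pmatrix}.
\]
The matrix $\bH$ is symmetric, being the derivative of a gradient. Integrating $\nabla_{\bet}M$ along the segment from $(0,\tau)$ to $(\bet,\tau)$ gives the expansion in (P2). Optimality makes $\bH$ positive semi-definite, and monotonicity of $\rho$ gives $\lambda\geq0$. Non-singularity makes both strict.
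\end{proof}

\end{document}
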